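# Learning with Large Finite Memory: Optimal Rules Are Deterministic in Almost Every Two-Signal Wald Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomization is a standard remedy for limited memory. We show that it eventually has no value in the discounted Wald problem with two states of nature and two signals. For almost every environment and every sufficiently large number of memory states, every optimal stochastic automaton implements a deterministic rule. In almost every environment where Bayes' rule needs infinite memory, that rule stores a set of exact posteriors and rounds to an adjacent stored posterior when updating leaves the set. The loss then falls in a staircase. We identify the optimal rule explicitly at all sufficiently late steps, and hence for every sufficiently small cost per state: it counts signals and strikes them out in batches given by a continued fraction. It is a pure cancellation rule at infinitely many steps, and fails to be one at infinitely many others.

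JEL classification: D81, D83.

Key words: Bounded memory, finite automata, sequential analysis, randomization, heuristics.

## 1 Introduction

A decision-maker who cannot store her posterior has two ways to economize. She can randomize, so that chance does some of the work of memory, as in Hellman and Cover (1970, 1971) and Wilson (2014). Or she can follow Benjamin Franklin, and strike out pros against cons of about equal weight.

Chatterjee and Hu (2021), henceforth CH, show that each device can be exactly optimal in Wald's (1947) problem. When one signal is conclusive, a binding memory constraint calls for randomization. When the ratio of signal strengths is close to a rational number, a deterministic cancellation rule is optimal, and the required closeness depends on the number of states. Both results concern special environments. They leave open what a constrained decision-maker should do in a fixed, typical environment, where no finite automaton implements Bayes' rule.

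We answer this question for two signals and large memory.

**Main results**

Our first result is that randomization disappears. For almost every environment there is a memory size beyond which every optimal stochastic automaton implements a deterministic rule. Outside the case where Bayes' rule stops by a fixed date, the constraint binds at every size, so this does not happen because the first best becomes feasible. The optimal automaton stores a set of exact posteriors, updates exactly while it can, and otherwise rounds to a neighbouring stored posterior.

The remaining results concern almost every environment in which the constraint always binds. The value of memory is a staircase. There are explicit sizes $K_1<K_2<\cdots$ such that, for large $j$, the loss stays near its value at $K_j$ until just before $K_{j+1}$, and then collapses. At $K_j$ the optimal rule is unique and explicit. A decision-maker who pays a sufficiently small price per state always chooses one of these rules.

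Finally, these rules are versions of Franklin's. They count signals and strike out a fixed batch of high and low signals whenever the count leaves the stored set. At infinitely many steps this is exactly the cancellation rule of CH. At infinitely many others it is not: some early evidence is kept uncancelled, and every pure cancellation rule that fits in memory does strictly worse.

**Methodological contributions and related literature**

Modified multi-self consistency, due to Piccione and Rubinstein (1997) and developed by Wilson (2014) and CH, allows randomization only at an indifference. CH exclude indifference by continuity from an environment where the first best is feasible. That argument is unavailable once the environment is fixed and memory grows. We instead compare an optimal automaton with an explicit benchmark and study the histories on which the two first disagree. These histories may be extremely rare, so all estimates are relative to their total weight. We show that each state of the optimal automaton serves essentially one count of signals. Diophantine conditions then keep its beliefs away from every indifference.

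Our benchmarks are built like the minimal cover automata of Câmpeanu, Sântean and Yu (2001), the smallest deterministic automata that are correct up to a given length. See also Shallit and Breitbart (1996) and Jeż and Maletti (2011). That construction is not ours; what is new is its exact optimality for expected payoff against all stochastic automata. We also use the performance-difference identity familiar from Kakade and Langford (2002). Berg, Ordentlich and Shayevitz (2024) survey finite-memory testing, where the usual criterion is limiting error probability. Kutay, Eryilmaz and Shroff (2026) bound the loss of finite-memory controllers in general discounted problems and design them by quantizing beliefs. To our knowledge, no earlier work identifies the optimal rule for all large memory sizes in a generic problem of this kind.

## 2 The model

The state of nature is $\theta\in\{H,L\}$, with prior $\pi_0\in(0,1)$ on $H$. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero otherwise. In each period the decision-maker (DM) either acts or continues ($c$). If she continues, she sees a signal $s\in\{h,\ell\}$, conditionally i.i.d. with probabilities $\mu^\theta_s\in(0,1)$. She discounts by $\delta\in(0,1)$. Let $r_s=\ln(\mu_s^H/\mu_s^L)$, with $r_h>0>r_\ell$. The payoffs $u^\theta$ are fixed, and "almost every environment" refers to Lebesgue measure on $(\mu_h^H,\mu_h^L,\delta,\pi_0)$.

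Put $\rho=r_h-r_\ell$ and $\alpha=r_h/\rho$. The *position* of a belief $\pi$ is $\rho^{-1}\ln[\pi/(1-\pi)]$, and $x_0$ is the position of the prior. A *count* is a vector $y=(y_h,y_\ell)\in\mathbb Z^2$. Its date, drift and position are

$$t(y)=y_h+y_\ell,\qquad d(y)=\alpha t(y)-y_\ell,\qquad x(y)=x_0+d(y).$$

Thus $x(y)$ is the position of the posterior after $y_h$ high and $y_\ell$ low signals.

As a function of $\pi$, the value of continuing optimally has slopes in $[-\delta u^L,\delta u^H]$. It therefore crosses $(1-\pi)u^L$ and $\pi u^H$ once each, at positions $\underline x$ and $\bar x$. If $\underline x<\bar x$, the Bayesian takes $a^L$ below $\underline x$, takes $a^H$ above $\bar x$, and continues in between. Otherwise she acts at once. Write $\beta(y)$ for her action at $x(y)$, and $\|\cdot\|$ for distance to the nearest integer.

**Definition 2.1.** The environment is *regular* if $\underline x<x_0<\bar x$, $\bar x-\underline x>1$, and for every $\varepsilon>0$ there is $C_\varepsilon$ such that

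$$\|n\alpha+z\|\ge C_\varepsilon^{-1}(1+|n|)^{-1-\varepsilon}\tag{1}$$

for $z=0$ and all integers $n\neq0$, and for $z\in\{\bar x-\underline x,\ x_0-\underline x,\ x_0-\bar x\}$ and all integers $n$.

**Proposition 2.1.** *Almost every environment is either regular or has a unique optimal decision rule, which stops by a fixed date.*

In the second case a deterministic finite automaton attains the first best. We therefore study regular environments.

## 3 Finite automata and rounding rules

A stochastic finite-state automaton (SFSA) has a finite set of updating states, an action state for each terminal action, an initial state, and transition probabilities $\tau(q,s;q')$. A deterministic one is a DFSA. An SFSA is *optimal for $K$* if it maximizes expected payoff among those with at most $K$ updating states. One exists by compactness. Let $\mathcal L(K)$ be its loss relative to the Bayesian.

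If a plan yields $V(\theta)$ in state $\theta$, its *value* at position $x$ is $V(x)=V(H)+e^{-\rho x}V(L)$. This is its expected payoff divided by the probability of $H$. Write $V_q$ for the value of starting in state $q$. The *belief* $x_q$ of a reachable updating state is the position of the posterior whose likelihoods are the expected discounted numbers of visits to $q$.

**Lemma 3.1** (CH, Theorem 3.1 and inequality (56)). *In an optimal SFSA, every transition used from a reachable state $q$ after signal $s$ leads to a state, updating or action, of highest value at $x_q+d(s)$. Moreover, $q$ has the highest value at $x_q$ among updating states.*

The first assertion is the first-order condition: the derivative of the payoff in $\tau(q,s;q')$ is a fixed positive multiple of $V_{q'}(x_q+d(s))$. The second follows by averaging over signals.

Let $\Lambda$ be the set of counts that the Bayesian reaches and at which she continues. We order counts from left to right by position. For $y,y'\in\Lambda$, let $D(y,y')$ be the length of the shortest signal sequence after which Bayesians starting at $x(y)$ and $x(y')$ act differently.

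**Definition 3.1.** For a finite $R\subset\Lambda$ containing $0$, the *rounding rule* $M(R)$ is the DFSA with updating states $R$ and initial state $0$ that adds each signal to its state. If the result $y$ has $\beta(y)\ne c$, it takes action $\beta(y)$. If $y\in R$, it moves to $y$. Otherwise it moves to whichever of the points of $R$ adjacent to $y$ has the larger $D(y,\cdot)$, breaking ties to the left.

To choose $R$, ask when a count first has to be distinguished from all earlier ones. Put $E(0)=0$ and

$$E(y)=t(y)+\max\{D(y,y'):y'\in\Lambda,\ t(y')<t(y)\}.\tag{2}$$

List the values of $E$ as $0=T_0<T_1<\cdots$, and define

$$R_j=\{y\in\Lambda:E(y)<T_j\},\qquad K_j=|R_j|,\qquad M_j=M(R_j).$$

For large $j$, the automaton $M_j$ first departs from Bayes' rule at date $T_j$.

## 4 Constrained optimal rule

**Theorem 4.1.** *Suppose that the environment is regular. Let $j$ be sufficiently large and let $K_j\le K<K_{j+1}$. Every SFSA that is optimal for $K$ implements the same decision rule as $M(R)$, for some $R$ with $R_j\subseteq R\subset R_{j+1}$ and $|R|\le K$. In particular, the rule of $M_j$ is the unique optimal rule for $K_j$.*

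Together with Proposition 2.1, this shows that randomization has no value for almost every environment and all large $K$. Between the sizes $K_j$, the theorem reduces the problem to choosing the best of finitely many rounding rules.

The extra states $R\setminus R_j$ form a corridor, along which the DM tracks her posterior exactly. Histories that stay in the corridor long enough avoid an error of $M_j$. The main difficulty is to exclude a shorter corridor with a random loop, which is how randomization saves memory in the breakthrough model of CH. Discounting gives the early exits from such a loop exponentially more weight than the late exits it was meant to serve.

**Value of memory**

A corridor that lacks many states catches very few histories. This produces the staircase.

**Theorem 4.2.** *Suppose that the environment is regular. There is $\lambda<1$ such that, for all sufficiently large $j$ and $K_j\le K<K_{j+1}$,*

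$$\frac{\mathcal L(K)}{\mathcal L(K_j)}\ge1-\lambda^{K_{j+1}-K}-e^{-T_j^{0.9}},\qquad 0<\frac{\mathcal L(K_{j+1})}{\mathcal L(K_j)}\le e^{-T_j^{0.9}}.$$

*Moreover, $T_j^{1-o(1)}\le K_{j+1}-K_j\le K_{j+1}=O(T_j)$.*

**Corollary 4.1.** *Suppose that the environment is regular and each updating state costs $\kappa>0$. For all sufficiently small $\kappa$, every SFSA that maximizes payoff net of cost has $K_j$ updating states and implements the rule of $M_j$, for some $j$. Every sufficiently large $j$ is chosen for an interval of costs.*

## 5 Cancellation rules

A *cancellation rule*, as in Section 5.2 of CH, adds a fixed positive integer for each $h$ and subtracts one for each $\ell$. It acts when the score leaves a bounded interval.

**Theorem 5.1.** *Suppose that the environment is regular.*

1. *For large $j$ there is a count $v=(v_h,v_\ell)$ such that $M_j$ subtracts $v$ whenever updating leads to $\Lambda\setminus R_j$. No fraction with a smaller denominator lies between $v_\ell/t(v)$ and $\alpha$.*
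2. *For almost every regular environment, $M_j$ implements a cancellation rule for infinitely many $j$, and implements no cancellation rule for infinitely many $j$.*

The fractions in part 1 are the convergents and intermediate fractions of $\alpha$ (see Khinchin, 1964). The two cases in part 2 differ in when striking out begins. In the first, a batch is struck out as soon as it is complete. In the second, counting remains exact until a date at which cancelling would change a decision, and striking out begins only afterwards.

## 6 Concluding remarks

With two signals, and once memory is large, the second-best rule in a typical environment is a deterministic heuristic. Its approximate probabilities are determined by the environment and change in jumps as memory grows.

The results have three limits. The required memory size depends on the environment, and we have not estimated it. There is thus no conflict with results that fix memory and let $\delta$ approach one. We make no claim about the exceptional null set, which includes the breakthrough model. Finally, the proof uses the fact that only boundedly many counts are in play at each date. This fails generically with three or more signals, and whether randomization disappears there remains open.

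## Appendix: Proofs

The constant $C$ may change from line to line. All constants and $o(1)$ terms depend only on the environment.

### Proof of Proposition 2.1

By Borel–Cantelli, (1) holds with $z=0$ for almost every $\alpha$, and, given $\alpha$, for almost every $z$. Since $\alpha$ is a nonconstant analytic function of the signal probabilities, the first condition holds almost everywhere. The thresholds do not depend on $\pi_0$, so the conditions on $x_0$ hold for almost every prior.

Raising $\delta$ to $\delta'$ multiplies the value of continuing by at least $\delta'/\delta$. By the slope bounds, $\underline x$ falls and $\bar x$ rises by at least a locally constant multiple of $\delta'-\delta$. So $\delta$ is a locally Lipschitz function of $\bar x-\underline x$, and a null set of widths comes from a null set of discount factors.

Outside a null set, a non-regular environment therefore has $x_0\notin[\underline x,\bar x]$ or $\bar x-\underline x<1$. In the first case the DM acts at once. In the second, positions at date $t$ equal $x_0+t\alpha$ modulo one, so at some date none lies in $[\underline x,\bar x]$. For almost every prior she is never indifferent. □

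### Counts and layers

From now on the environment is regular. Order actions as $a^L<c<a^H$, so that $\beta$ is nondecreasing. A sequence is *live* for a plan if the plan does not stop before its last signal. The *regret* of a plan is the optimal value minus its value.

An upper and a lower action meet at each threshold. For $x$ close to a threshold, let $\gamma(x)$ be the value of the upper action minus that of the lower, each followed by optimal play. By the slope bounds, $\gamma(x)$ is comparable to $x$ minus the threshold, in sign and size. On bounded sets, every non-Bayesian action has regret at least $C^{-1}$ times the distance to the nearer threshold. We write $\gamma(y)$ for $\gamma(x(y))$.

**Lemma A.1.**

*(a) There is $C_0$ such that, if $x\in(\underline x,\bar x)$, $t(e)\ge C_0$ and $x+d(e)\in(\underline x+\alpha-1,\bar x+\alpha)$, then some sequence with count $e$ is live for a Bayesian starting at $x$.*

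*(b) Distinct counts whose dates differ by at most $n$ are at least $n^{-1-o(1)}$ apart. Counts with dates in $[0,n]$ are at least that far from both thresholds. If two distinct counts each lie within $\varepsilon$ of one of $x_0,\underline x,\bar x$, their dates differ by at least $\varepsilon^{-1+o(1)}$.*

*(c) The counts with dates in any $n$ consecutive integers are $n^{-1+o(1)}$-dense. If $D(y,y')\ge n$, then $|x(y)-x(y')|\le n^{-1+o(1)}$.*

*Proof.* (a) The integers $m$ with $x+t\alpha-m\in(\underline x,\bar x)$ form a nonempty interval $[m_t,m_t']$, whose endpoints rise by zero or one each period. By induction, those reached without stopping form $[\max(0,m_t),\min(t,m'_t)]$. For large $t$ this is the whole interval. One more signal reaches the stated points outside $(\underline x,\bar x)$.

Part (b) restates (1). Condition (1) also gives $q_{i+1}\le q_i^{1+o(1)}$ for the continued-fraction denominators of $\alpha$, and density follows. For the last claim, if $y$ and $y'$ were farther apart, some $e$ with $C_0\le t(e)<n$ would put a threshold between $y+e$ and $y'+e$. Now apply (a). □

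Let $y\in\Lambda$ have a large date $t$. Its nearest earlier neighbours in $\Lambda$, on the left and right, are within $t^{-1+o(1)}$ of it. Its Bayesian plan first differs from theirs at counts lying just above and just below a threshold, respectively. If a neighbour is missing, $y$ is close to a threshold and itself serves as that count. By (b), the dates of the two counts differ by at least $t^{1-o(1)}$.

Call the neighbour that agrees longer the *parent* of $y$, and write it as $y-v(y)$. By monotonicity it attains the maximum in (2), and

$$t^{1-o(1)}\le E(y)-t\le t^{1+o(1)},\qquad t(v(y))\ge t^{1-o(1)}.\tag{3}$$

Every earlier $y'$ on the side of $y$ opposite to its parent satisfies

$$t+D(y,y')\le E(y)-t^{1-o(1)}.\tag{4}$$

The *key* of $y$ is $(E(y),v(y))$. A *$v$-defect* is a count $\xi$ with $\beta(\xi)\ne\beta(\xi-v)$.

**Lemma A.2.** *Beyond a fixed date, $\Lambda$ splits into successive layers on which the key is constant, with $E$ nondecreasing. A layer with key $(T,v)$ opens at an event $e$, which is either the count $v$ or a $v$-defect. It consists of the points with dates between $t(e)$ and the next event, up to $C$ dates at each end, and it spans at least $T^{1-o(1)}$ dates. A signal that leaves it within $\Lambda$ leads to the next layer. The first $v$-defect after $t(e)$, denoted $\zeta$, has date $T$.*

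*Proof.* Order keys by $E$, and then by decreasing $|d(v)|$. Let a signal $s$ lead from $y$ to $y'\in\Lambda$. Then $y-v(y)+s$ is earlier than $y'$ and agrees with it at all dates before $E(y)$. So the key weakly increases.

Suppose it strictly increases, and put $v=v(y')$. If $y-v\in\Lambda$ and no $v$-defect has date within $C$ of $t(y)$, Lemma A.1(a) shows that the pairs $(y,y-v)$ and $(y',y'-v)$ first differ at the same defect. The key of $y$ would then be at least that of $y'$. So either such a defect exists, or $y-v$ lies in $(\underline x,\bar x)$ but outside $\Lambda$, which forces $|t(v)-t(y)|\le C$. Call the defect, or the count $v$, the event $e$. It is within $t^{-1+o(1)}$ of a threshold or of $x_0$. By Lemma A.1(b), distinct events are $t^{1-o(1)}$ dates apart.

The event determines the new key. If it is close to $x_0$, then $v=e$. Otherwise its side of the threshold fixes the sign of $d(v)$. No count of drift $t^{-1+o(1)}$ or less has date within $C$ of $t(e)$, by Lemma A.1(b). Hence $v$ has the least absolute drift among counts of that sign with dates in $[1,t(e)]$. In both cases $E(y')$ is the date of the first $v$-defect after $t(e)$.

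Thus a path changes key at most once at each event, always to the same key, and never between events. Lemma A.1(a) completes the proof. □

Fix a late layer $B$ with key $(T,v)$ and event $e$, and put $p=t(v)$. Exchanging $H$ and $L$ if necessary, assume $d(v)>0$. Fix $n_0=t(e)+C$ so that all points of $\Lambda$ with date $n_0$ lie in $B$. Distinct late values of $E$ are dates of counts close to thresholds, so the values next to $T$ differ from it by at least $T^{1-o(1)}$.

**Lemma A.3.** *Suppose the next layer $B'$ has key $(T,v')$, with the same $T$. Put $p'=t(v')$. Then $0<d(v')<d(v)$, $B'$ opens at the count $v'$, and:*

*(a) no point of $\Lambda$ with date at most $T-C$ lies strictly between a point of $B\cup B'$ and its parent;*

*(b) the layer after $B'$ has a larger $E$;*

*(c) if $y\in B'$, $t(w)>0$ and $0<d(w)<d(v)$, then $t(y-w)\le n_0-p-T^{1-o(1)}$.*

*Proof.* The first claim follows from the ordering of keys. Every $v'$-defect is then a $v$-defect, and none of those has date in $(t(e),T)$. So the event is $v'$. Considering the parent of a point at the end of $B$ gives

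$$t(w)>0,\ \ 0<d(w)<d(v)\quad\Longrightarrow\quad t(w)\ge p'-C.\tag{5}$$

The count $\zeta$ is also a $v'$-defect, so $\zeta-v'+v$ is a $v$-defect of date $T-(p'-p)$. Hence

$$T-n_0\le p'-p.\tag{6}$$

A point as in (a) has the form $r+w$, with $r\in B\cup B'$, $t(w)>0$ and $-d(v)<d(w)<0$. Applying (5) to $v+w$ gives $t(w)\ge p'-p-C$. By (6), its date is at least $T-C$.

A third layer with key $(T,v'')$ would give such a $w=v''-v'$. Then $t(v'')\ge T-C$, although $t(v'')\le T-T^{1-o(1)}$ by (3). This proves (b). Part (c) follows from (3), (5) and (6). □

### The benchmark

Let $R^\circ$ consist of the points of $\Lambda$ that precede $B$, and let $M^\circ=M(R^\circ)$. Put $B^+=B\cup B'$ in the case of Lemma A.3, and $B^+=B$ otherwise. Let $N=C_1T$, where the constant $C_1$ is fixed in Lemma A.7. We use the following conventions.

- Two positions are *near* if they are within $T^{-1+o(1)}$.
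- $\nu$ denotes any quantity of size at most $\exp(-T^{1-o(1)})$, and $\eta_i=\exp(-T^{i/10})$.
- $X\lesssim Y$ means $X\le T^{O(1)}Y$, and $O^*(Y)$ denotes a term of size $\lesssim Y$.
- The *weight* of an event is its probability under $H$, with each run discounted to the date at which the event occurs.

When updating leads to $y\in B$, the adjacent points of $R^\circ$ are the nearest earlier neighbours of $y$, since points of comparable date are not near it. So $M^\circ$ moves to $y-v$, the adjacent state on the left. The run from there copies the Bayesian run from $y$ for $T^{1-o(1)}$ steps. Four facts follow.

**(B1)** Rounding to the left preserves order. So a state to the right of another takes weakly higher actions along any sequence live for both.

**(B2)** After a live sequence with count $y$, the action of $M^\circ$ is $f(y)=\beta(y-mv)$, where $m\ge0$ is least with $t(y-mv)\le n_0$. If it continues, its state $\sigma(y)$ is the first of $y,y-v,y-2v,\dots$ in $R^\circ$. The plan of a state $u$ is $e\mapsto f(u+e)$, and $f=\beta$ before date $T$. For $y\in B^+$, the terms preceding $\sigma(y)$ lie in $B^+$, and $t(\sigma(y))\ge n_0-p-C$.

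**(B3)** At most $T^{o(1)}$ subtractions occur in $2N$ steps, so the state stays near the true position. Every error in that time therefore occurs near a threshold, where $f$ takes the lower action and $\beta$ the upper. Call a reached count $\xi$ with $t(\xi)\le N$ and $f(\xi)\ne\beta(\xi)$ an *error point*. Error points are $T^{1-o(1)}$ dates apart, satisfy $T^{-2}\le\gamma(\xi)\le T^{-1+o(1)}$, and begin with $\zeta$. If $\xi$ is one, so is $\xi+v$, provided its date is at most $N$.

**(B4)** On any window of $C$ dates, $f$ is a translate of $\beta$. So Lemma A.1(a) also connects the counts reached by $M^\circ$. Let $G(y,y')$ be the weight of the live sequences from $y$ to $y'$. Put $W(y)=G(0,y)$ and $\Omega(t)=\sum_{t(y)=t}W(y)$. Rerouting the first or last $C$ steps of a sequence gives, whenever $G(y,y')>0$,

$$G(y,y')\asymp\frac{\Omega(t(y'))}{\Omega(t(y))},\qquad\text{while}\qquad\Omega(t+n)\le\delta^n\Omega(t).\tag{7}$$

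Here $\asymp$ means equality up to constant factors.

For distinct $u,u'\in R^\circ$, let $\Delta(u,u')$ be the weight of the sequences on which their plans first differ. If $e$ is the count of a shortest one, then $\Delta(u,u')\asymp G(u,u+e)$. Write $V_u$ for values in $M^\circ$.

**Lemma A.4.** *Let $u<u'$ be near each other and first differ at displacement $e$, with $t(e)\le N$. For $x$ near $x(u)$,*

$$V_{u'}(x)-V_u(x)=G(u,u+e)\,[\gamma(x+d(e))+\nu].$$

*Proof.* By (B3), the plans can differ within $2N$ steps only where $u+e$ is near a threshold. So $e$ is unique, and all other first differences come $T^{1-o(1)}$ steps later. By (7), their weight is $\nu G(u,u+e)$. At $e$, the plan of $u'$ takes the upper action and that of $u$ the lower. The one that continues then acts as a Bayesian for $T^{1-o(1)}$ steps. □

When we compare a state $u$ with $\sigma(y)$, we name a displacement $e$ by the count $y+e$ and its date.

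**Lemma A.5.** *In the case of Lemma A.3, there is an error point $\zeta'$ with $T<t(\zeta')<T+p$ such that, for every $y\in B'$, the states $y-v'$ and $\sigma(y)$ first differ at $\zeta'$. The points $\zeta$ and $\zeta'$ are near different thresholds.*

*Proof.* We have $y-v'\in R^\circ$ by Lemma A.3(c). The two plans agree before date $T$, and also at $\zeta$, where $f(\zeta)=\beta(\zeta-v)=\beta(\zeta-v')$. By (B4), their first difference $\zeta'$ does not depend on $y$.

Take $y$ at the start of $B'$. Then $y-v'$ has date at most $C$ and lies to the right of $y-v\in R^\circ\cup B$. By (2) or (4), the two separate before date $T$, counted from $y-v$. Since $\sigma(y)=\sigma(y-v)$, we get $t(\zeta'-v)<T$, with a threshold between $\zeta'-v$ and $\zeta'-v'$. So $\zeta'$ is an error point, and it lies above its threshold by an amount in $(d(v'),d(v))$. The point $\zeta$ lies above its threshold by less than $d(v')$. If the thresholds were the same, $w=\zeta'-\zeta$ would contradict (5). □

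The *targets* are $\zeta$ and, when it is defined, $\zeta'$. For an error point $\xi$, put $B(\xi)=B$ if $\zeta'$ is defined and $t(\xi)\ge t(\zeta')$. Otherwise put $B(\xi)=B^+$.

We also need a date $T^\circ\le2T$ by which any two states of $M^\circ$ differ, counted from the later state. If $B$ is the first layer with $E=T$, take the preceding value of $E$.

If $B$ is the second such layer, take the date of the point $\zeta'$ belonging to the first. To justify this, use the notation of Lemma A.5 and let $f'$ be the rule of the benchmark for $B'$. Between dates $T$ and $t(\zeta')$ we have $f'(\xi)=f(\xi-v')$. So $f'=f$ before $t(\zeta')$, and $f'(\zeta')\neq f'(\zeta'-v)$. Each state $u$ in the first layer therefore differs from its parent $u-v$ by that date. By (B1) and (4), it differs from all earlier states by then.

In both cases (7) gives

$$W(u)\,\Delta(u,u')\ge\Omega(T^\circ)/C\qquad\text{for all distinct }u,u'\in R^\circ.\tag{8}$$

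**Lemma A.6.** *Let $\xi$ be an error point, $y\in B(\xi)$ and $u\in R^\circ$.*

*(a) If $u$ is to the right of $y$, then $u$ and $\sigma(y)$ first differ by date $T-T^{0.8}$.*

*(b) In general, they either agree through date $t(\xi)$ or first differ by date $t(\xi)-T^{0.8}$.*

*(c) If $y'\in B^+$ and $\sigma(y')$ is to the right of $\sigma(y)$, then $\sigma(y')$ is to the right of $y$.*

*Proof.* A state near a point of $B^+$ is earlier than that point. So (a) follows from (4) and monotonicity, both plans being Bayesian for that long.

Next suppose that $u$ lies strictly between $\sigma(y)$ and $y$. Then it lies between some $y-iv\in B^+$ and $y-(i+1)v$. Thus $y-iv$ is not in $B$, and both it and $y$ are in $B'$. By Lemma A.3(c), $t(u)\le n_0-p-T^{1-o(1)}$. With (B2), this proves (c). Moreover, $u$ lies weakly to the left of the parent $y-v'$. By (B1), it agrees with $\sigma(y)$ before date $t(\zeta')$, and $t(\zeta')>t(\xi)$ because $y\in B'\cap B(\xi)$.

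If (b) failed, the two states would agree for $T^{1-o(1)}$ steps, and hence be near each other. Their first difference would be near a threshold, and so would equal $\xi$ by Lemma A.1(b). Since $\sigma(y)$ takes the lower action at $\xi$, the state $u$ would lie to its right. Both possible locations have just been excluded. □

### Comparison with the benchmark

Let $|R^\circ|\le K<|R^\circ|+|B^+|$, so that $K\le CT$, and put $k=K-|R^\circ|$. Let $M$ be optimal for $K$. Its *gain* $g\ge0$ is its value at $x_0$ minus that of $M^\circ$.

Run both automata on the same signals until they stop together or *split*, that is, take different actions. Define the following weights.

- $A(y,q)$: the joint run is in progress at count $y$, with $M$ in state $q$.
- $F(\xi)$: a split occurs at count $\xi$. Let $Z=\sum_\xi F(\xi)$.
- $b(q,u;e)$: a joint run started in states $(q,u)$ splits at displacement $e$. Let $b(q,u)=\sum_e b(q,u;e)$.

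If $Z=0$, the automata implement the same rule. Assume $Z>0$. We repeatedly use

$$A(y,q)\,b(q,\sigma(y);e)\le F(y+e),\qquad \Delta(u,u')\le b(q,u)+b(q,u'),\tag{9}$$

together with $A(y,q)\le W(y)$ and $b(q,\sigma(y);\xi-y)\le G(y,\xi)$. The second inequality in (9) holds because, where $u$ and $u'$ first differ, $q$ must by then have split from one of them.

**Lemma A.7.** *For a suitable $C_1$, splits after date $N$ have weight $\nu Z$, under both $H$ and $L$. Let $\Gamma$ be the total weighted regret of $M$ from splits at error points onwards, and let $F_0$ be the weight of the other splits up to date $N$. Then*

$$g\le\sum_{\xi\text{ error point}}\gamma(\xi)F(\xi)-\Gamma-T^{-2}F_0+\nu Z.\tag{10}$$

*In particular, $g\lesssim Z\lesssim\Omega(T)$.*

*Proof.* Distinct states of $M^\circ$ differ within $2T$ steps. So by (9), for each $q$ at most one $u$ has $b(q,u)<e^{-CT}$. Call such pairs matched. By date $K$, a run has either visited an unmatched pair or repeated a pair.

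Runs of the first kind that split after $N$ have weight at most $(K+1)e^{CT}\delta^{N-K}Z$. This is $\nu Z$ for large $C_1$. A repetition takes at least $p$ steps, and deleting the loop leaves a run that splits. So runs of the second kind contribute at most $K^2\delta^pZ=\nu Z$. The same argument applies under $L$. Up to date $N$, positions are bounded, so weights under $H$ and $L$ are comparable.

The gain is the weighted sum, over splits, of the regret of $M^\circ$ minus that of $M$. At an error point the regret of $M^\circ$ is $\gamma(\xi)+\nu$.

At any other split up to date $N$, the automaton $M$ takes a non-Bayesian action. If the count is at least $T^{-0.9}$ from both thresholds, its regret is at least $T^{-0.9}/C$, while that of $M^\circ$ is at most $T^{-1+o(1)}$. If the count is closer, $M^\circ$ makes no error for $T^{0.8}$ steps, while the regret of $M$ is at least $T^{-1-o(1)}$. This proves (10).

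Since $g\ge0$, (10) gives $Z\lesssim\sum_{\xi\text{ error point}}F(\xi)\lesssim\Omega(T)$. □

For $S\subseteq B^+$, let $F_S(\xi)$ be the weight of the sequences with count $\xi$ that are live for $M^\circ$ and whose points in $B(\xi)$ all lie in $S$. Put

$$\Phi(S)=\sum_{\xi\text{ target}}\gamma(\xi)F_S(\xi).$$

Let $A^S(y)$ be the weight of the live sequences that reach $y$ with all earlier points in $R^\circ\cup S$.

**Lemma A.8.** *(a) Some DFSA with updating states $R^\circ\cup S$ gains at least $(1-\nu)\Phi(S)$. Hence, if $|S|\le k$, then $F_S(\xi)\lesssim g\lesssim Z$ for each target.*

*(b) If $B(\xi)\not\subseteq S$, adding a suitable point of $B(\xi)$ multiplies $F_S(\xi)$ by at least $1+1/C$.*

*Proof.* (a) Update exactly within $R^\circ\cup S$, and stop when $\beta$ does. When updating leads to any other $y\in\Lambda$, *exit* to a state $u(y)\in R^\circ$. Take $u(y)=\sigma(y)$ if $y\in B$, take $u(y)=y-v'$ if $y\in B'$, and take $u(y)=\sigma(y-v(y))$ if $y$ lies beyond $B^+$. In the last case $u(y)$ follows the Bayesian plan of $y$ through date $T$, so it first differs from $\sigma(y)$ at $\zeta$.

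Label each state $y$ by $\sigma(y)$. All transitions commute with these labels, except exits outside $B$. Telescoping the values of $M^\circ$ along the run shows that the gain is the weighted sum, over those exits, of $V_{u(y)}-V_{\sigma(y)}$ at the true position. By Lemma A.4, first exits at $y$ contribute $A^S(y)G(y,\xi)[\gamma(\xi)+\nu]$. Here $\xi=\zeta'$ for $y\in B'$, and $\xi=\zeta$ for $y$ beyond $B^+$.

Each exit lowers the date of the state by $T^{1-o(1)}$. So visits to $u\in R^\circ$ after an exit have weight $\nu W(u)$, under $H$ and $L$. Later exits at $y$ therefore have weight $\nu A^S(y)$ and contribute $\nu A^S(y)G(y,\xi)$. Summing gives $(1-\nu)\Phi(S)$, apart from the terms $A^S(y)G(y,\zeta')$ with $y$ beyond $B^+$. These total $\nu F_S(\zeta)$.

(b) Fix $y\in B(\xi)\setminus S$. By Lemma A.1(a), each sequence counted in $F_S(\xi)$ can be changed, within $C$ dates of $t(y)$, to pass through $y$. The change can be made by swapping adjacent signals one pair at a time, through paths lying between the original and the new one. These paths are live, and each swap changes one point.

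The first sequence not counted in $F_S(\xi)$ has exactly one point in $B(\xi)\setminus S$, and there are at most $C$ candidates for that point. At most $C$ originals give the same sequence, and all have the same weight. So one candidate adds at least $F_S(\xi)/C$. □

The next three lemmas use the following hypothesis, which we verify in the proof of Theorem 4.1.

**(H)** There are distinct states $q_u$ of $M$, one for each $u\in R^\circ$, with $A(u,q_u)\ge W(u)/(2K)$.

It implies $b(q_u,u)\lesssim Z/W(u)$.

Fix a set $\mathcal T$ of error points and a level $\varepsilon\ge\eta_6Z$. Say that $q$ is *used at $y$ for $\xi$* if $\xi\in\mathcal T$, $y\in B(\xi)$, and

$$A(y,q)\,b(q,\sigma(y);\xi-y)\ge\varepsilon.$$

**Lemma A.9.** *Assume (H).*

*(a) If $q$ is used at $y$ for $\xi$, then each $u\in R^\circ$ either agrees with $\sigma(y)$ through date $t(\xi)$, or satisfies $b(q,u)\ge b(q,\sigma(y))/\eta_7$.*

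*(b) Suppose $F(\xi+iv)F(\xi'-iv)<\varepsilon^2$ for all $\xi,\xi'\in\mathcal T$ and $i\ge1$. Then no $q_u$ is used, and no state is used at two counts. So the set $S$ of counts at which a state is used has $|S|\le k$. Splits at $\xi\in\mathcal T$ that pass through $B(\xi)\setminus S$ have weight $\lesssim\varepsilon$, so $F(\xi)-F_S(\xi)\lesssim\varepsilon$.*

*Proof.* Write $b_\xi=b(q,\sigma(y);\xi-y)$. Since $A(y,q)b(q,\sigma(y))\le Z$,

$$\eta_6\,b(q,\sigma(y))\le b_\xi\le G(y,\xi).\tag{11}$$

If $u$ does not agree through $t(\xi)$, Lemma A.6(b) and (7) give $\Delta(u,\sigma(y))\ge\delta^{-T^{0.8}}G(y,\xi)/C$. Now (9) and (11) prove (a). Under either alternative,

$$b(q,u)\ge b_\xi\quad\text{for all }u\in R^\circ.\tag{12}$$

Suppose $q=q_u$. Then $\eta_6Z/W(y)\le b_\xi\lesssim Z/W(u)$. By (7), the dates of $u$ and $y$ differ by at most $CT^{0.6}$. By Lemma A.1(b) and (c), the plans of $u$ and $\sigma(y)$ differ within $T^{0.62}$ steps, so $\Delta(u,\sigma(y))\ge\exp(-T^{0.63})$. But $b(q,\sigma(y))=\nu$ by (11), and $b(q,u)\lesssim\Omega(T)/W(u)=\nu$. This contradicts (9).

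Suppose $q$ is used at $y$ for $\xi$ and at $y'\ne y$ for $\xi'$. If $\sigma(y')$ were to the right of $\sigma(y)$, Lemma A.6(a) and (c) would put it under the second alternative in (a). But (11) and (12), applied at $y'$, give $b(q,\sigma(y))\ge\eta_6b(q,\sigma(y'))$, a contradiction. By symmetry $\sigma(y)=\sigma(y')$, say $y=y'+iv$ with $i\ge1$.

Combine the past of each count with the future of the other. By (9), this gives $F(\xi'+iv)F(\xi-iv)\ge\varepsilon^2$, which is excluded. The remaining claims follow by summing over unused pairs $(y,q)$. □

**Lemma A.10.** *Assume (H). For $i=3,4$, Lemma A.9(b) applies to the targets with $\varepsilon=\eta_iZ$. The resulting sets $S_3\subseteq S_4$ satisfy*

$$g-\Phi(S_i)\lesssim\eta_iZ,\qquad Z\lesssim\Phi(S_i)\lesssim g.$$

*The regret $\Gamma$, the weight of all splits away from targets, and $|F_{S_4}(\xi)-F(\xi)|$ for each target are all $\lesssim\eta_4Z$.*

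*Proof.* We first show that $F(\xi)\le\eta_5Z$ for every error point that is not a target. Suppose not. Index the points of $\xi+\mathbb Zv$ with dates in $[0,N]$ by $m=0,1,\dots$ in order of date. There are $T^{o(1)}$ of them. Let $\xi_1$ maximize

$$\ln F+\sqrt T\,m^2.$$

Since $F\le Z$ and $F(\xi)>e^{-\sqrt T}Z$, the point $\xi_1$ is no earlier than $\xi$. It is thus an error point, and it is not a target, because targets have dates below $T+p$. Maximality and Lemma A.7 give

$$F(\xi_1)\ge e^{-T^{0.55}}Z,\qquad F(\xi_1+iv)F(\xi_1-iv)\le\eta_5F(\xi_1)^2\quad(i\ge1).$$

Apply Lemma A.9(b) with $\mathcal T=\{\xi_1\}$ and $\varepsilon=\eta_4F(\xi_1)$. It gives a set $S$ with $|S|\le k$ and $F_S(\xi_1)\ge F(\xi_1)/2$.

There is an earlier target $\xi^*$ with $B(\xi^*)=B(\xi_1)$. Cut each sequence where it leaves this set. By (7) and Lemma A.8(a), $F_S(\xi_1)=\nu F_S(\xi^*)=\nu Z$. This is a contradiction.

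It follows that $F(\xi+mv)\le\eta_5Z$ for every target $\xi$ and every $m\ge1$. So Lemma A.9(b) applies at both levels. Lemma A.8(a) and (10) now give

$$(1-\nu)\Phi(S_i)\le g\le\sum_{\xi\text{ target}}\gamma(\xi)F(\xi)-\Gamma-T^{-2}F_0+O^*(\eta_5Z).$$

Together with $F(\xi)-F_{S_i}(\xi)\lesssim\eta_iZ$, this yields all the claims. □

**Lemma A.11.** *Assume (H) and the following two conditions:*

*(i) $Z\lesssim\eta_2\Omega(T^\circ)$;*

*(ii) some target $\xi$ has $B(\xi)\not\subseteq S_3$ and $F_{S_3}(\xi)\ge\eta_2Z$.*

*Then $M$ is $M(R^\circ\cup S_3)$, up to relabelling of states.*

*Proof.* If $|S_3|<k$, Lemma A.8 and (ii) would give a feasible gain exceeding $\Phi(S_3)$ by at least $T^{-O(1)}\eta_2Z$. This contradicts Lemma A.10. Hence $S_3=S_4=:S$, and the states of $M$ correspond one-to-one to $R=R^\circ\cup S$.

Write $q_y$ for the state of $y\in R$, and put

$$A_y=A(y,q_y),\qquad b_\xi(y)=b(q_y,\sigma(y);\xi-y),\qquad b(y)=b(q_y,\sigma(y)).$$

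Each $y\in S$ has a target $\xi$ with $y\in B(\xi)$ and

$$A_yb_\xi(y)\ge\eta_3Z.\tag{13}$$

Past and future are independent given $(y,q_y)$. So Lemma A.9(b), at level $\eta_4Z$, has two consequences. At least half of $A_y$ comes from sequences that stay in $R$. Whenever (13) holds, at least half of $b_\xi(y)$ comes from sequences whose points in $B(\xi)$ lie in $S$.

*Step 1: the belief of $q_y$ is within $T^{-3}$ of $x(y)$.* Call a visit to $q_y$ stray if it is not counted in $A_y$. It suffices to show that stray visits have weight $\lesssim\eta_2A_y$. We argue under $H$; the argument under $L$ is the same, by Lemma A.7.

Visits after a split have weight at most $CZ$. This is small enough, by (i) for $y\in R^\circ$, and by (13) and $b_\xi(y)=\nu$ for $y\in S$. The other stray visits have at most $(1-\delta)^{-1}$ times the weight of first stray visits. Consider one of those, at count $y'\ne y$, and let $u=\sigma(y')$.

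Let $y\in R^\circ$. If $u=y$, then $t(y')\ge t(y)+p$, and such visits have weight $\nu W(y)$. If $u\ne y$, then (8), (9) and (i) give $b(q_y,u)\ge\Omega(T^\circ)/(CW(y))$. Such visits therefore have weight $\lesssim\eta_2W(y)$.

Let $y\in S$, with $\xi$ as in (13). Visits under the second alternative of Lemma A.9(a) have weight at most $\eta_7Z/b(y)\le(\eta_7/\eta_3)A_y$. Under the first alternative, the run goes on to split at $y'+\xi-y$ with weight $b_\xi(y)$. That count is not $\xi$. It is not the other target either, because $u$ is near $\sigma(y)$ while the targets are near different thresholds. By Lemma A.10, these visits have weight $\lesssim(\eta_4/\eta_3)A_y$.

*Step 2: values.* Put $\psi_y=V_{q_y}-V_{\sigma(y)}$. For $y\in R^\circ$ we have $|\psi_y|\lesssim Z/W(y)$ on bounded sets. For $y\in S$ and $x$ near $x(y)$, we claim that

$$\psi_y(x)=\sum_{\xi\text{ target}}b_\xi(y)\,\gamma(x+d(\xi-y))+O^*(\eta_4Z/A_y).\tag{14}$$

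Splits away from targets are covered by Lemma A.10. At a split at a target $\xi$, let $V$ be the continuation value of $M$, and $V'$ that of the Bayesian plan for $x(\xi)$. That plan has regret $\nu$ at $x(\xi)\pm T^{-2}$, by Lemma A.1(b). So $V-V'\le\nu$ at these two points, while at $x(\xi)$ it equals minus the regret of $M$.

Since $V-V'$ is affine in $e^{-\rho x}$, its size on bounded sets is $\lesssim$ that regret plus $\nu$. Near the threshold, $V'$ exceeds the continuation value of $M^\circ$ by $\gamma+\nu$. The bound on $\Gamma$ now gives (14).

*Step 3: no indifference.* Let $l<r$ be adjacent in $R$, and put $\varphi=V_{q_r}-V_{q_l}$. Let $y$ be $l$, $r$, or a count between them that is one signal from a point of $R$. We show that $\varphi$ does not vanish within $T^{-3}$ of $x(y)$. If $y$ is strictly between $l$ and $r$, we also show that $\varphi$ is positive there exactly when $D(y,r)>D(y,l)$. Throughout, Lemma A.1(b) makes each relevant $|\gamma|$ at least $T^{-2}$.

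*Case 1: $r\in R^\circ$.* Let $\sigma(l)$ and $r$ first differ at $e$. Both $\psi_l$ and $\psi_r$ are $O^*(\eta_2\Delta(\sigma(l),r))$. For a point of $R^\circ$ this follows from (8) and (i). For $l\in S$ it follows from (13), (14) and Lemma A.6(a). By Lemma A.4, $\varphi(x)$ has the sign of $\gamma(x+d(e))$, and so does not vanish.

Suppose $y$ is strictly between $l$ and $r$. Then $l$ and $r$ separate as Bayesians before date $T$, by (2) or (4). The only possible exception is that $r$ lies in an earlier layer with the same $T$ and $l$ is its parent, and then Lemma A.3(a) excludes $y$. So $e$ is their first Bayesian difference, and the sign records which of them $y$ agrees with there.

*Case 2: $r\in S\cap B$.* We have $l=r-iv$ for some $i\ge1$. Indeed, a point of $R$ strictly between two successive terms of $r,r-v,\dots,\sigma(r)$ would be later than the right-hand term. It could not lie in $B$, since its parent would be too close, nor in $B'$, by Lemma A.3(a).

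We claim that $|\psi_l|\le\nu Z/A_r$. For $l\in R^\circ$, this follows from $A_r\le W(r)=\nu W(l)$.

For $l\in S$, choose the target $\xi$ with the largest $b_\xi(l)$. Then (13) holds, and $|\psi_l|\lesssim b_\xi(l)$ by (14). Put $n=t(l)+C$ and $n'=n+C$. Half of $A_r$ stays in $R$, so some $y_1\in S$ of date $n$ has $A^S(y_1)\ge\delta^{-p}A_r/C$. Likewise, from some $y_2\in S$ of date $n'$, the sequences to $\xi$ allowed by $S$ have weight at least $b_\xi(l)/C$.

The set $S$ has a point at each date strictly between $n$ and $n'$. Replace all its points at those dates by one live path from $y_1$ to $y_2$. The new set $S'$ has $|S'|\le k$ and $F_{S'}(\xi)\ge\delta^{-p}A_rb_\xi(l)/C$. Lemma A.8(a) proves the claim.

Thus $\varphi$ is given by the right side of (14) at $r$. For each target, $\xi$ lies above its threshold and $\xi-v$ below it. By (13), $\varphi$ is positive around $r$, and negative around each $y$ weakly to the left of $r-v$.

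A count $y$ strictly between $r-v$ and $r$ can occur only when $\zeta$ is the sole target, by Lemma A.3(a). The sign is then that of $\gamma(y+\zeta-r)$. Since $l$ and $r$ first differ as Bayesians at displacement $\zeta-r$, all these signs are as required.

*Case 3: $r\in S\cap B'$.* By Lemma A.3, $l=r-v'\in R^\circ$, and only $y=l,r$ occur. As in Case 2, $|\psi_l|\le\nu Z/A_r$. By Lemmas A.4 and A.5,

$$V_l(x)-V_{\sigma(r)}(x)=G(r,\zeta')[\gamma(x+d(\zeta'-r))+\nu].$$

Also $A_rG(r,\zeta')\le2F_S(\zeta')\lesssim Z$.

By Lemmas A.9 and A.10, the runs that follow a sequence counted in $F_S(\zeta')$ but do not split at $\zeta'$ have weight $\lesssim\eta_4Z$. Hence $A_r[G(r,\zeta')-b_{\zeta'}(r)]\lesssim\eta_4Z$. The $\zeta'$ terms therefore cancel in (14), leaving

$$\varphi(x)=b_\zeta(r)\,\gamma(x+d(\zeta-r))+O^*(\eta_4Z/A_r).$$

Since (13) holds at $r$ for $\zeta$, this does not vanish around $l$ or $r$.

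*Step 4: conclusion.* By Lemma 3.1, each $\varphi$ is nonpositive at the belief of $q_l$ and nonnegative at that of $q_r$. It is affine in $e^{-\rho x}$ and nonzero, so it is increasing, with its zero between those beliefs.

Let a signal lead from a point of $R$ to $y$. By Steps 1 and 3, the unique best updating state at the resulting belief is the one that $M(R)$ prescribes. If $\beta(y)\ne c$, action $\beta(y)$ is strictly better than every alternative. If $\beta(y)=c$, stopping has regret at least $T^{-2}$, while $q_{\sigma(y)}$ has regret $\nu$. Lemma 3.1 now forces every transition. □

### Proof of Theorem 4.1

Take $B$ to be the first layer with $E=T_j$. Then $R^\circ=R_j$, and $B^+=R_{j+1}\setminus R_j$ by Lemma A.3(b). If $Z=0$ we are done.

Otherwise Lemma A.7 gives $Z\lesssim\Omega(T)=\nu\,\Omega(T^\circ)$, which is condition (i). For $u\in R^\circ$ we have $\sum_qA(u,q)\ge W(u)-Z\ge W(u)/2$. Choose $q_u$ to maximize $A(u,\cdot)$. Then $b(q_u,u)\lesssim Z/W(u)$, so (8) and (9) show that these states are distinct. Thus (H) holds. If (ii) holds too, Lemma A.11 completes the proof.

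Suppose (ii) fails. Since $Z\lesssim\Phi(S_3)$ and $|S_3|\le k<|B^+|$, there are two targets, $B\subseteq S_3$, and $F_{S_3}(\zeta)<\eta_2Z$. Lemma A.10 then gives

$$Z\lesssim W(\zeta'),\qquad F(\zeta')\ge(1-o(1))W(\zeta'),\qquad g-\gamma(\zeta')W(\zeta')\lesssim\eta_2W(\zeta').$$

For $y\in B$, a fraction at least $1/C$ of $W(\zeta')$ passes through $y$, by (7). So some state $q_y$ has

$$A(y,q_y)\,b(q_y,\sigma(y);\zeta'-y)\ge W(y)G(y,\zeta')/(2K).$$

This state is used at $y$, and $A(y,q_y)\ge W(y)/(2K)$. By Lemma A.9(b), the states $q_y$, for $y\in R_j\cup B$, are distinct.

Now take $B'$ as the layer, so that the benchmark is $M(R_j\cup B)$. Both benchmarks are Bayesian before date $T$, so we have just verified (H) for the new one. It is also the automaton of Lemma A.8(a) for $S=B$, and so gains at least $(1-\nu)\gamma(\zeta')W(\zeta')$ over $M_j$. The gain of $M$ over the new benchmark is therefore $\lesssim\eta_2W(\zeta')\asymp\eta_2\Omega(T^\circ)$, with the new $T^\circ=t(\zeta')$.

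If the new $Z$ is zero, we are done. Otherwise $Z\lesssim g$, from Lemma A.10, gives (i). There is now a single target and $k<|B'|$, so (ii) holds as well. Lemma A.11 applies. □

### Proof of Theorem 4.2

Use the benchmark $M_j$, with $T=T_j$. The bounds on $K_{j+1}-K_j$ and $K_{j+1}$ follow from Lemma A.2, since each date has boundedly many points of $\Lambda$.

By Theorem 4.1, (B3) and (7),

$$\mathcal L(K_j)=(1+\nu)\,\pi_0\gamma(\zeta)W(\zeta).$$

The automaton $M_{j+1}$ makes no error before date $T+T^{1-o(1)}$, so $\mathcal L(K_{j+1})=\nu\,\mathcal L(K_j)$.

For $K_j\le K<K_{j+1}$, Lemma A.10 gives $g\le(1+o(1))\Phi(S_4)$, unless $g=0$. The set $S_4$ lacks at least $K_{j+1}-K$ points of $B^+$. Repeated use of Lemma A.8(b) gives

$$F_{S_4}(\zeta)\le(1+1/C)^{-(K_{j+1}-K)}W(\zeta),$$

while $W(\zeta')=\nu W(\zeta)$. Since $\mathcal L(K)=\mathcal L(K_j)-\pi_0g$, any $\lambda\in((1+1/C)^{-1},1)$ works for large $j$. □

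### Proof of Corollary 4.1

The loss is positive and tends to zero. So the chosen number of states tends to infinity as $\kappa\to0$.

Put $n=K_{j+1}-K_j$, and let $K=K_{j+1}-m$ with $0<m<n$. For large $j$,

$$1-\lambda^m-e^{-T_j^{0.9}}>m/n+e^{-T_j^{0.9}}.$$

This is immediate for $m\le(1-\lambda)n/2$. For larger $m$ it follows from $\lambda^m+2e^{-T_j^{0.9}}<1/n$. By Theorem 4.2, $(K,\mathcal L(K))$ lies strictly above the chord joining the points at $K_j$ and $K_{j+1}$. So $K$ is never chosen, and Theorem 4.1 identifies the rule. The absolute slopes of successive chords eventually decrease strictly to zero, which gives the last claim. □

### Proof of Theorem 5.1

(1) We saw that the benchmark subtracts $v$. Suppose a fraction $w_\ell/t(w)$, with $0<t(w)<p$, lay between $v_\ell/p$ and $\alpha$. Then $d(w)$ would have the sign of $d(v)$ and a smaller size. For $y\in B$, the count $y-w$ is near $y-v$ and later than it, so its date is large and it lies in $\Lambda$. It would be an earlier neighbour closer than the parent, which is impossible. The same argument shows that $v_h$ and $v_\ell$ are coprime.

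(2) Let $B$ be the first layer with $E=T_j$. Suppose its event is $v$. No $v$-defect then has date in $[p,n_0]$, so $f(y+v)=f(y)$ at all nonnegative dates. Thus $f$ depends only on the score $v_\ell y_h-v_hy_\ell$. Choose representatives with dates in $(n_0-p,n_0]$. By part 1, their scores are ordered like their positions. So $f$ is monotone in the score, and $M_j$ is a cancellation rule.

Suppose instead that the event $e$ is a $v$-defect. Both $e$ and $e-v$ are reached before date $T$, with different actions. Since $M_j$ continues along progressions $y+iv$, the score of any cancellation rule implementing it would vanish on $v$. No such rule exists.

It remains to show that both cases occur infinitely often. For almost every $\alpha$, infinitely many convergent denominators $q=q_i$ satisfy $100q\le q_{i+1}\le200q$. Let $v$ be the corresponding count, with $t(v)=q$ and $|d(v)|=\epsilon\in(1/(400q),1/(100q))$. We use three standard facts. Counts with dates in $(0,q_{i+1})$ have drift at least $\epsilon$ in size. Those with dates in $(0,q)$ have drift at least $\|q_{i-1}\alpha\|$ in size. Any $3q$ consecutive multiples of $\alpha$ leave only gaps smaller than $\|q_{i-1}\alpha\|$ modulo one.

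Suppose no $v$-defect has date in $[0,10q]$. Points of date below $q$ have $E\le4q+C$, while points of date $q+C$ have $E>10q$. So $E$ increases at the event $v$, and the first case occurs.

Suppose instead that exactly one $v$-defect $\xi$ has date in $[0,10q]$, and that $t(\xi)\in[2q,3q]$. Points of date $t(\xi)+C$ have $E>10q$. Take $y$ of date $t(\xi)-C$. On one side its nearest earlier neighbour is $y-v$, from which it differs at $\xi$. On the other side, a nearest earlier neighbour $y-w$ has $|d(w)|>\epsilon$, so $\xi+w$ is a $w$-defect. Hence $E(y)\le6q$. So $E$ increases at the event $\xi$, and the second case occurs.

Let $(X,Y)=(x_0-\underline x,\,x_0-\bar x)$ modulo one. A $v$-defect occurs at date $t$ exactly when $X$ or $Y$ lies in an arc $J-t\alpha$ of length $\epsilon$. These arcs are disjoint for $0\le t\le10q$, and they equidistribute as $q$ grows. So in any fixed square, each of the two situations has relative measure at least $1/1000$ for all large admissible $q$.

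The set where a given situation occurs infinitely often thus has relative measure at least $1/1000$ in every square. By the Lebesgue density theorem it has full measure. Finally, $X-Y=\bar x-\underline x$ modulo one. As in the proof of Proposition 2.1, null sets of $(X,Y)$ come from null sets of $(\delta,\pi_0)$. □
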